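# How Much Speed Is Lookahead Worth? Minimax Tracking of a Random Walk with Distance-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a robot must be to keep a target at the best sensing distance, and how the answer depends on how far ahead it plans. The setting is the minimax Kalman filter game of Zhang and Tokekar for a planar random-walk target with position measurements. The robot may take any step of length at most $e$, and an adversary may choose any measurement within $g$ standard deviations of its prediction.

Let $v=g\sqrt{\lambda_{\max}(Q)}$, where $Q$ is the process covariance. For every continuous noise profile that is nondecreasing in distance and eventually constant, the robot can lock onto the estimate from every initial state if and only if $e>v$. An explicit rule does so without search. Greedy pursuit has this guarantee for all such profiles if and only if $e\ge\sqrt2\,v$. For isotropic covariances and concave profiles, the tree depth needed for the guarantee is $\Theta(v/(e-v))$ as $e\downarrow v$, when each tree is executed to its leaves. In the isotropic case we also characterize the profiles for which greedy pursuit is always minimax optimal.

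## I. Introduction

A sensor whose noise grows with distance should be kept near its target. Since the target's position is unknown, the robot must steer by an estimate, and each measurement moves that estimate. Zhang and Tokekar [1] plan for this with a minimax tree in which the robot selects controls and an adversary selects measurements. Their concern is to make the tree small. We ask what the tree gains over driving straight at the estimate, and how deep it must be to obtain that gain.

There is a reason not to drive straight at the estimate. The distance by which the adversary can move the estimate is proportional to the square root of the variance that the measurement removes. A poor measurement lets variance accumulate. A good measurement taken next removes it all at once, and can throw the estimate out of reach. A robot that plans ahead can stand back and remove the variance gradually.

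We measure the benefit of this in units of speed. The best policy needs speed above a threshold $v$ that does not depend on the sensor. Over the worst sensor, greedy pursuit needs exactly $\sqrt2\,v$. For isotropic covariances and concave noise profiles, a tree of depth $h$ needs $v(1+\Theta(1/h))$. Hence no fixed depth reaches the threshold, although a rule with constant work per step does. The lower bounds already hold for the noise model of [1].

Section II reviews earlier work and Section III defines the game. Section IV treats the explicit rule and greedy pursuit, and Section V treats trees of finite depth. Section VI gives an example and Section VII lists open questions. The proofs of the theorems are in the appendix.

## II. Related Work

Vitus et al. [3] and Atanasov et al. [4] prune search trees for linear Gaussian systems using monotonicity and concavity of the Riccati map. The planner in [4] never does worse than the greedy one at the end of its horizon. In these models the covariance does not depend on the measured values, so the effect studied here is absent. Williams et al. [5] bound the loss of greedy measurement selection for mutual information. Their bounds do not address a speed-limited sensor facing adversarial measurements.

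Tokekar et al. [6] used minimax trees for active localization. Zhang and Tokekar applied them to distance-dependent noise [1], and later to adversarial targets [2]. The error bounds in [1] compare a pruned tree with a full tree of the same depth. We compare different depths over unbounded time. Our dominance lemma is in the spirit of the pruning rules in [1], [3], [4], but it is proved independently and compares nodes at different distances from the estimate.

The closest question was studied by Klein and Suri [7], following Rote [8]. In [7] the localization error is at most a fixed fraction of the distance, and the speed needed by greedy pursuit is shown to be optimal up to constant factors. That model has no covariance to accumulate. Here the covariance separates greedy from optimal play, and we obtain the exact ratio.

Adversaries confined to a residual gate also appear in the study of stealthy sensor attacks [9]. Bounding a sufficient horizon by comparison with a known controller is standard in predictive control [10], and we borrow that idea. The results of [10] concern sums of stage costs without an adversary.

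## III. Problem Formulation

The target performs a Gaussian random walk in the plane with step covariance $Q\succ0$. The robot measures the target's position with noise covariance $r(d)I$. As in [1], the filter evaluates $r$ at the distance $d$ from the robot to the *estimate*. All our statements concern this planning model and the covariance it computes.

A *sensor* is a continuous nondecreasing function $r:[0,\infty)\to(0,\infty)$ that is constant on $[B,\infty)$ for some $B>0$. The model of [1] is the concave *ramp*

$$r(d)=a+(R-a)\min\{d/B,1\},\qquad 0<a<R. \tag{1}$$

At the start of step $t\ge1$, the robot is at distance $D_t$ from the estimate and the prior covariance is $\Sigma_t\succ0$. The robot moves by at most $e$. It thereby selects a distance
$$d_t\in F(D_t):=[(D_t-e)^+,\,D_t+e].$$
The posterior and the next prior are

$$P_t=\left(\Sigma_t^{-1}+r(d_t)^{-1}I\right)^{-1},\qquad \Sigma_{t+1}=P_t+Q. \tag{2}$$

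The adversary selects an innovation $\nu$ in the gate $\nu^T(\Sigma_t+r(d_t)I)^{-1}\nu\le g^2$. The value $g=3$ is suggested in [1]. By the Kalman update, the possible jumps of the estimate are

$$g\,(\Sigma_t-P_t)^{1/2}w,\qquad \|w\|\le1. \tag{3}$$

The game of horizon $T$ has cost $\operatorname{tr}P_T$. The trees in [1] use finite sets of controls and measurements, whereas we allow the whole disc and the whole gate. An instance is *isotropic* if $Q$ and $\Sigma_1$ are multiples of $I$.

A policy *locks on* if, against every adversary, $d_t=0$ for all sufficiently large $t$. Then $P_t$ converges to the steady-state covariance for noise $r(0)$, whose trace is less than $2r(0)$. By monotonicity of (2), no policy has a smaller limiting cost.

**Problem:** Find the speeds $e$ at which lock-on is guaranteed from every initial state, (a) for the best policy, (b) for greedy pursuit, and (c) for a minimax tree of depth $h$.

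## IV. Closed-Loop Policies

### A. Reduction to a Scalar Game

Put $q=\lambda_{\max}(Q)$ and $v=g\sqrt q$. The theorems are stated in the original units. Elsewhere, unless noted, we measure variance in units of $q$ and distance in units of $v$, which amounts to taking $g=q=v=1$. Define

$$p(d,m)=\frac{m\,r(d)}{m+r(d)},\qquad s(d,m)=\sqrt{m-p(d,m)}=\frac{m}{\sqrt{m+r(d)}}, \tag{4}$$

and $f(d,m)=d+s(d,m)$. Write $p_t=p(d_t,m_t)$ and $s_t=s(d_t,m_t)$. In the *scalar game*, the robot picks $d_t\in F(D_t)$ and the adversary picks $D_{t+1}\ge0$, subject to

$$|D_{t+1}-d_t|\le s_t,\qquad m_{t+1}=p_t+1=m_t+1-s_t^2. \tag{5}$$

**Lemma 1 (Scalar Game).** *If $m_1\ge\lambda_{\max}(\Sigma_1)$, the distances in any play of the tracking game form a play of the scalar game. For an isotropic instance with $\Sigma_1=m_1I$, the two games coincide and $\operatorname{tr}P_t=2p_t$.*

*Proof.* An eigenvalue $\lambda$ of $\Sigma_t$ becomes $p(d_t,\lambda)$ in $P_t$. So $\Sigma_t\preceq m_tI$ by induction, and the jumps (3) have length at most $s_t$. In the isotropic case $\Sigma_t=m_tI$, and the jumps fill the disc of radius $s_t$. ∎

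Both $p$ and $s$ increase strictly with $m$. In $d$, the function $p$ is nondecreasing and $s$ is nonincreasing.

Let $m^*(d)$ be the solution of $s(d,m)=1$. It is the fixed point of the increasing map $m\mapsto p(d,m)+1$. By (5), this map moves $m$ toward $m^*(d)$ without passing it. Therefore

$$s\big(d,\,p(d,m)+1\big)\ \text{ lies between }\ s(d,m)\ \text{ and }\ 1. \tag{6}$$

### B. Throttled Pursuit

*Greedy pursuit* takes $d_t=(D_t-e)^+$, which minimizes $\operatorname{tr}P_t$. *Throttled pursuit* starts from $m_1=\lambda_{\max}(\Sigma_1)$ and updates $m_t$ by (5). It is greedy up to and including the first step with $s_t\le e$. After that it takes

$$d_t=\min\{x\in F(D_t): s(x,m_t)\le e\}. \tag{7}$$

That is, the robot comes as close as it can while remaining able to follow the next jump.

**Theorem 1 (Critical Speed).** *Fix any sensor and any $Q\succ0$.*

1. *If $e>v$, throttled pursuit locks on from every initial state. It has $d_t=0$ for all*
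$$t\ \ge\ 1+\frac{2\left(2eD_1+g^2\lambda_{\max}(\Sigma_1)+e^2\right)}{e^2-v^2}.$$
2. *If $e\le v$, there is an initial state from which the adversary keeps $d_t\ge B$ forever, against every policy.*

Neither the threshold nor the time bound depends on the sensor.

### C. Greedy Pursuit

If every second measurement is nearly useless, the others each remove a variance of about $2q$. The estimate can then jump by about $\sqrt2\,v$. This pattern determines the speed that greedy pursuit needs.

**Theorem 2 (Greedy Speed).**

1. *If $e\ge\sqrt2\,v$, greedy pursuit locks on for every sensor, every $Q\succ0$ and every initial state.*
2. *Let $Q=qI$ and $v<e<\sqrt2\,v$. For every sufficiently small $a>0$, there are a ramp with $r(0)=a$ and an isotropic initial state for which the adversary forces greedy pursuit to have $\operatorname{tr}P_t\ge q$ at every second step.*

In part 2, throttled pursuit has limiting cost below $2a$. So the ratio of the long-run average costs is unbounded.

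Such failures require a steep sensor. The next theorem identifies exactly the sensors for which lookahead never helps.

**Theorem 3 (Optimality of Greedy Pursuit).** *Fix $g$ and a sensor $r$. Greedy pursuit is minimax optimal in all isotropic instances (all $q$, $e$, $T$ and initial states) if and only if*
$$\left|\sqrt{r(d)}-\sqrt{r(x)}\right|\le\frac{3\sqrt3}{2g}\,|d-x|\qquad\text{for all }d,x\ge0.$$

For the ramp, the condition is $g(R-a)\le3\sqrt3\,B\sqrt a$. When it holds, the proof gives the minimax value by a recursion of length $T$.

## V. Depth Analysis

In this section instances are isotropic. With $k$ measurements remaining, let $V_k$ and $U_k$ be the minimax values of the final variance before and after the robot's move. Thus $U_1=p$, and

$$V_k(D,m)=\min_{d\in F(D)}U_k(d,m),\qquad U_{k+1}(d,m)=\max_{\substack{D\ge0\\|D-d|\le s(d,m)}}V_k\big(D,\,p(d,m)+1\big). \tag{8}$$

These functions are continuous by induction, so the extrema are attained.

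The *depth-$h$ planner* builds a tree for $h$ steps, follows it to a leaf, and then builds the next tree. At step $t$ of such a block it takes the smallest minimizer of $U_{h-t+1}(\cdot,m_t)$ on $F(D_t)$. A rule for ties is needed because all moves have equal value far from the estimate. The depth-1 planner is greedy pursuit.

**Theorem 4 (Depth and Speed).** *Consider isotropic instances with $e>v$.*

1. *Let $2\le h<e^2/(e^2-v^2)$. For every sufficiently small $a>0$, there are a ramp with $r(0)=a$ and an initial state for which the adversary forces the depth-$h$ planner to have $d_t\ge B$ and $\operatorname{tr}P_t\ge q$ at the first step of every block.*
2. *If $h>48\,e^2/(e^2-v^2)$, the depth-$h$ planner locks on for every concave sensor and every initial state.*

Let $e_h$ be the infimum of the speeds above which the depth-$h$ planner locks on for all concave sensors and all isotropic initial states. For $h>48$, the theorem gives

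$$v\sqrt{\frac{h}{h-1}}\ \le\ e_h\ \le\ v\sqrt{\frac{h}{h-48}}.$$

In part 1 the planner does well by its own objective, since each block ends with cost below $2a$. But the measurement that achieves this spoils the start of the next block.

The difficulty in part 2 is that a closer position need not have a better value. The adversary can also pull the estimate toward the robot and force a measurement that the robot wanted to postpone. The following lemma limits these effects. Put $\psi(d)=e+\sqrt{e\max\{d,e\}}$.

**Lemma 2 (Dominance).**

1. *$U_k$ and $V_k$ increase strictly with $m$.*
2. *Let $r$ be concave and $e\ge1$. Suppose that $x\le d$ and $s(d,m)\le\psi(d)$. If $x\ge e$, or if $f(x,m)\le f(d,m)$, then $U_k(x,m)\le U_k(d,m)$ for all $k$.*

## VI. A Worked Example

Take $e=1.2$ and the ramp with $a=0.01$, $R=225$ and $B=0.1$. Start from $D_1=1.4$ and $m_1=1$, and let the adversary always push the estimate as far from the robot as possible. Evaluating (4), (5) and (7) gives the following values of $p_t$.

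| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Greedy | 0.996 | 0.010 | 1.005 | 0.010 | 1.005 | 0.010 | 1.005 |
| Throttled | 0.996 | 0.556 | 0.515 | 0.075 | 0.074 | 0.010 | 0.010 |

At step 2, greedy pursuit allows a jump of about $1.41$, which it cannot follow. Throttled pursuit accepts a worse measurement at that step and is locked on from step 6. The parameters satisfy (11) below with $h=2$, so greedy pursuit and the depth-2 planner both fail forever.

## VII. Conclusion

For a random-walk target, planning ahead is worth a factor $\sqrt2$ in speed over the worst sensor. For isotropic covariances and concave sensors, a tree of depth $h$ comes within a relative gap $\Theta(1/h)$ of the critical speed. Throttled pursuit closes the gap without a tree.

We have not determined the constant in Theorem 4, and we prove no upper bound on $e_h$ for $2\le h\le48$. We conjecture that $e_h=v\sqrt{h/(h-1)}$ for all $h\ge2$. Coarse control sets, such as the four moves simulated in [1], remain open. So do general target dynamics and trees that are rebuilt after every step.

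## Appendix

For $e>1$, put $c=(e^2-1)/2$, $W_t=2ed_t+m_t$ and
$$G_t=W_t-W_{t+1}=2e(d_t-d_{t+1})+s_t^2-1.$$
Completing the square shows that

$$d_{t+1}\le d_t+s_t-e\quad\Longrightarrow\quad G_t\ge(s_t-e)^2+2c\ge2c. \tag{9}$$

### Proof of Theorem 1

**Lemma 3.** *Let $e>1$ and $s_\tau\le e$, and let the robot use (7) after step $\tau$. Then (7) is well defined and $d_t$ is nonincreasing for $t\ge\tau$. For every $t\ge\tau$, up to and including the first such $t$ with $d_t=0$,*

$$W_t\le W_\tau-c(t-\tau)+e^2. \tag{10}$$

*Proof.* If $s_i\le e$, then $d_i\in F(D_{i+1})$, and $s(d_i,m_{i+1})\le e$ by (6). So the set in (7) is nonempty and compact, and $d_{i+1}\le d_i$. In particular, $G_i\ge s_i^2-1$.

If $d_{i+1}>0$ and $s_{i+1}<e$, minimality and continuity give $d_{i+1}=D_{i+1}-e$. Then $G_i\ge2c$ by (9).

Fix $t>\tau$ in the stated range. Let $j$ be the first index with $\tau<j<t$ and $s_j=e$, or let $j=t$ if there is none. Then $G_i\ge2c$ for $\tau\le i<j-1$, and $G_{j-1}\ge-1$.

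Suppose $j<t$. Since distances do not increase, (6) gives $s_i\ge1$, and hence $G_i\ge0$, for all $i\ge j$. For $j\le i\le t-2$, either $s_{i+1}<e$ and $G_i\ge2c$, or $s_{i+1}=e$ and $G_{i+1}\ge2c$. Grouping the terms in pairs gives $\sum_{i=j}^{t-1}G_i\ge c(t-j-1)$. This also holds when $j=t$. Therefore
$$W_\tau-W_t\ge c(j-1-\tau)-1+c(t-j-1)=c(t-\tau)-e^2.\qquad∎$$

*Part 1.* While $s_t>e$, the next move is greedy and satisfies $d_{t+1}\le d_t+s_t-e$. So $G_t\ge2c$. Since $W_t>0$, there is a first step $\tau$ with $s_\tau\le e$.

By Lemma 3, $0<W_t\le W_1-c(t-1)+e^2$ up to the first $t\ge\tau$ with $d_t=0$. That step therefore satisfies $t<1+(2eD_1+m_1+e^2)/c$, and the distance stays zero afterwards. Restoring units gives the stated bound.

*Part 2.* We use the original units. Let $\theta$ be a unit eigenvector of $Q$ with eigenvalue $q$. Let $\Sigma_1$ be the steady-state prior for the constant noise $r(B)$, and place the estimate at offset $(B+e)\theta$ from the robot.

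As long as the distances are at least $B$, we have $\Sigma_t-P_t=Q$, so (3) allows the jump $v\theta$. Each move lowers the $\theta$-component of the offset by at most $e$, and each jump raises it by $v\ge e$. Hence this component is at least $B$ after every move. ∎

### Proof of Theorem 2, Part 1

In Lemma 1, choose $m_1$ also to be at least $m^*(0)$. By monotonicity, $m_t\ge m^*(0)$ for all $t$. Hence $s_t^2\ge\beta:=s(B,m^*(0))^2>0$ always, and $s_t\ge1$ whenever $d_t=0$. There are three cases.

- If $d_{t+1}>0$, then $G_t\ge e^2-1\ge1$ by (9).
- If $d_{t+1}=0<d_t$, then $G_t\ge\beta-1$.
- If $d_{t+1}=d_t=0$, then $G_t\ge0$.

Since $W_t>0$, every run of positive distances is finite. An excursion that leaves zero and returns lowers $W$ by at least $1+(\beta-1)=\beta$, and $W$ does not rise between excursions. So there are finitely many excursions. ∎

### Proof of Theorem 2, Part 2, and Theorem 4, Part 1

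For greedy pursuit put $h=2$. In both theorems the hypothesis is then $0<(h-1)(e^2-1)<1$. Choose $a,B\in(0,\tfrac14]$ and $R\ge1$ so that, with $E=e+B$ and $\eta=(h+1)/\sqrt R$,

$$\eta\le e-1,\qquad (h-1)(E^2-1)+a+\eta^2\le1. \tag{11}$$

This is possible for every sufficiently small $a$, and it implies $E\le\sqrt2$. Let the adversary always take $D_{t+1}=d_t+s_t$. We show that a block which starts in
$$S=\{(D,m):E\le D\le h,\ 1\le m\le1+a\}$$
also ends in $S$. Number its steps $1,\dots,h$. Throughout the block $1\le m_t\le h+a$. So $d_t\ge B$ implies $s_t\le\eta$ and $p_t\ge R/(1+R)\ge\frac12$.

*The block ends with $p_h<a$.* Consider the policy $d_t=\max\{B,D_t-e\}$ for $t<h$. Against any adversary it has $D_{t+1}\le\max\{B+\eta,\,D_t-1\}$. Thus $D_h\le\max\{B+\eta,1\}\le e$, and it can take $d_h=0$. This guarantees $p_h\le p(0,h+a)<a$. The planner does at least as well. For $h=2$, this policy is greedy pursuit. In either case $p_h<a$, and so $d_h<B$.

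*The last jump is long.* We have $d_1\ge E-e=B$. Let $j<h$ be the last step with $d_j\ge B$. Then $m_{j+1}\ge2-\eta^2$. For $j<t<h$ we have $s_t\le D_{t+1}\le d_{t+1}+e<E$. By (5) and (11),
$$s_h^2=m_h-p_h>2-\eta^2-(h-2)(E^2-1)-a\ge E^2.$$

Thus $E\le D_{h+1}\le B+\sqrt{h+a}\le h$, and $m_{h+1}=1+p_h\in[1,1+a]$. The next block starts in $S$. The first step of every block has $d_1\ge B$ and $p_1\ge\frac12$, which is $\operatorname{tr}P\ge q$ in the original units. ∎

### Proof of Theorem 3

We use the original units. Put $\sigma=\sqrt r$ and $L_0=3\sqrt3/(2g)$, so that $f(d,m)=d+gm/\sqrt{m+\sigma(d)^2}$. We have

$$0\le-\frac{\partial}{\partial\sigma}\frac{gm}{\sqrt{m+\sigma^2}}=\frac{gm\sigma}{(m+\sigma^2)^{3/2}}\le\frac1{L_0}, \tag{12}$$

with equality on the right when $m=2\sigma^2$.

*Sufficiency.* If $\sigma$ is $L_0$-Lipschitz, (12) shows that $f$ is nondecreasing in $d$. So the map
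$$(d,m)\mapsto\big((f(d,m)-e)^+,\ p(d,m)+q\big)$$
preserves the coordinatewise order. Let $(\bar d_t,\bar m_t)$ be its orbit from $((D_1-e)^+,m_1)$.

By induction, greedy pursuit has $(d_t,m_t)\le(\bar d_t,\bar m_t)$ against every adversary. Likewise, every policy has $(d_t,m_t)\ge(\bar d_t,\bar m_t)$ against the adversary $D_{t+1}=f(d_t,m_t)$. So greedy pursuit is optimal, and the value is $2p(\bar d_T,\bar m_T)$.

*Necessity.* Suppose $\sigma(d)-\sigma(x)\ge L(d-x)$ for some $x<d$ and $L>L_0$. Bisection gives nested intervals $[x,d]$ with this property that shrink to a point $z$. Put $m=2\sigma(z)^2$. By the mean value theorem and the equality case of (12), a sufficiently short one of these intervals has
$$\delta:=f(x,m)-f(d,m)>0.$$
We may also require $d-x\le f(d,m)-d$.

Since $r(d)>r(x)$, some $y\in[x,d]$ has $r(y+\delta)>r(y)$. Take $e=f(d,m)-y$, which is at least $d-x$. Take also $D_1=x+e$, $m_1=m$ and $T=2$.

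Greedy pursuit first plays $x$, and the adversary can then force $d_2=y+\delta$. The resulting cost tends to $2r(y+\delta)$ as $q\to\infty$. Playing $d$ first is feasible and allows $d_2\le y$, at a cost below $2r(y)$. For large $q$, greedy pursuit is therefore not optimal. ∎

### Proof of Lemma 2

*Part 1.* The claim holds for $U_1=p$. It passes from $U_k$ to $V_k$ because the minimum is attained. It passes from $V_k$ to $U_{k+1}$ because the maximum is attained, and increasing $m$ raises $p(d,m)$ and enlarges the adversary's interval.

*Part 2.* Concavity gives $r(y)\le(y/x)r(x)$ for $0<x\le y$. Hence

$$s(x,m)\le s(y,m)\sqrt{y/x}. \tag{13}$$

If $e\le x\le d$, then $s(d,m)\le\psi(d)\le x+\sqrt{xd}$. So (13) gives
$$s(x,m)-s(d,m)\le s(d,m)\,\frac{d-x}{x+\sqrt{xd}}\le d-x.$$
Thus $f(x,m)\le f(d,m)$ under either hypothesis.

We use induction on $k$. The case $k=1$ is the monotonicity of $p$. For the step to $k+1$, put $D=f(d,m)$ and $n=p(d,m)+1$. Let $D'$ be any reply of the adversary to $(x,m)$. Then $D'\le D$ and $p(x,m)+1\le n$. By part 1 and (8), it suffices to prove $V_k(D',n)\le V_k(D,n)$.

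Let $y$ attain $V_k(D,n)$. If $y\le D'+e$, then $y\in F(D')$ and we are done. Otherwise $e\le D'+e<y$. The induction hypothesis then gives $U_k(D'+e,n)\le U_k(y,n)$, as required, provided that $s(y,n)\le\psi(y)$. We check this in two cases.

- If $y\ge d$, then (6) gives $s(y,n)\le s(d,n)\le\max\{s(d,m),1\}\le\psi(d)\le\psi(y)$.
- If $y<d$, then $y\ge d+s(d,m)-e$ implies $s(d,m)<e$ and $d\le y+e\le2y$. By (13) and (6), $s(y,n)\le\sqrt2\,s(d,n)\le\sqrt2\,e\le\psi(y)$. ∎

### Proof of Theorem 4, Part 2

Call a state *locked* if $D\le e$ and $s(0,m)\le e$. From a locked state, (6) shows that the robot can stay at distance zero forever. Doing so minimizes every later variance, so the planner does so.

Suppose, for a contradiction, that some play of the planner never reaches a locked state. Number the steps of one block $1,\dots,h$, and put
$$\Phi_t=2eD_t+m_t,\qquad N_t=\Phi_t+ct.$$
We will prove

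$$N_{h+1}\le N_1+24e^2. \tag{14}$$

The hypothesis on $h$ says that $ch>24e^2$. So (14) makes $\Phi$ fall by at least a fixed positive amount in every block, which contradicts $\Phi>0$.

**1) Steps that raise $N$.** Let $x_t=(D_t-e)^+$. The planner's moves satisfy

$$d_t>x_t\ \text{ and }\ s_t\le\psi(d_t)\quad\Longrightarrow\quad d_t\le e\ \text{ and }\ f(d_t,m_t)<f(x_t,m_t). \tag{15}$$

Otherwise, by Lemma 2, either $\max\{e,x_t\}$ or $x_t$ would be a smaller minimizer.

Call step $t$ *bad* if $N_{t+1}>N_t$. By (5),
$$\Phi_{t+1}\le m_t+2ed_t+e^2+1-(s_t-e)^2.$$
We apply this in three cases.

- If $d_t=D_t-e$, then $\Phi_{t+1}\le\Phi_t-2c$, and the step is not bad.
- If $d_t\le e$, then $\Phi_{t+1}\le m_t+3e^2+1$.
- In the remaining case, (15) gives $(s_t-e)^2>ed_t$, so $\Phi_{t+1}\le m_t+ed_t+e^2+1$. If $d_t\ge4e$, then $ed_t\le2ed_t-4e^2\le2eD_t-2e^2$, and the step is not bad. If $d_t<4e$, then $\Phi_{t+1}\le m_t+5e^2+1$.

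Since $1+c\le e^2$, every bad step satisfies

$$N_{t+1}\le m_t+ct+6e^2. \tag{16}$$

**2) Comparison with throttled pursuit.** Let $\tau\le h$ be a step with $s_\tau\le e$. We define an auxiliary play, marked by primes. It has $(d'_\tau,m'_\tau)=(d_\tau,m_\tau)$ and then follows (7), against an adversary that always attains the maximum in (8). Let $\ell$ be its first step in $[\tau,h]$ with $d'_\ell=0$, or let $\ell=h$ if there is none.

**Lemma 4.**

1. *For $\tau\le t\le\ell$, we have $m'_t+ct\le N_\tau+3e^2$ and $m_t\le m'_t+e^2$.*
2. *$m_{h+1}\le m'_{h+1}$.*
3. *If $d'_\ell=0$, then for $\ell\le t\le h$ we have $s_t\le e$, $D_t>e$ and $D_{t+1}\le D_t-e+s'_t\le D_t$.*

*Proof.* Write $k=h-t+1$. By (8), the minimax value cannot rise along the planner's play, and it cannot fall along the auxiliary play. The two values agree at step $\tau$. Hence, for $\tau<t\le h$,

$$U_k(d_t,m_t)\le V_k(D'_t,m'_t)\le U_k(d'_t,m'_t). \tag{17}$$

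The outer inequality also holds at $t=\tau$. At $t=h$ it gives part 2.

The first bound in part 1 follows from (10), since $m'_t\le W'_t$ and $W_\tau\le\Phi_\tau+2e^2$.

For the second bound, suppose $m_t>m'_t$. By (17) and part 1 of Lemma 2, $d_t\notin F(D'_t)$. If $d_t$ lies below this interval, then $d_t<d'_t$, so $s_t\ge s'_t$. If $d_t$ lies above it, then $s_t>\psi(d_t)$, because otherwise Lemma 2 would give
$$V_k(D'_t,m'_t)\le U_k(D'_t+e,m'_t)<U_k(D'_t+e,m_t)\le U_k(d_t,m_t),$$
contrary to (17). Since $s'_t\le e$, again $s_t\ge s'_t$.

By (5), the difference $m_t-m'_t$ therefore cannot increase while it is positive. In any step it increases by at most $(s'_t)^2\le e^2$. It starts at zero, which proves part 1.

For part 3, let $I_k(m)$ be the variance after $k$ measurements at distance zero, starting from prior $m$. It increases strictly with $m$, and $U_k(d,m)\ge I_k(m)$ for all $d$. For $t\ge\ell$ the auxiliary robot can stay at zero, so $U_k(d'_t,m'_t)=I_k(m'_t)$.

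Now (17) gives $m_t\le m'_t$, and hence $s_t\le s(0,m_t)\le s'_t\le e$. The planner's state is not locked, so $D_t>e$. Finally, (15) gives
$$D_{t+1}\le f(d_t,m_t)\le f(x_t,m_t)\le D_t-e+s'_t.\qquad∎$$

**3) The bound for one block.** Let $\tau$ be the first step with $s_\tau\le e$, or let $\tau=h+1$ if there is none. Each earlier step lowers $m$ by more than $2c$, so $m_t+ct\le N_1$ for $t<\tau$. By (16),
$$N_\tau\le N_1+6e^2.$$
If $\tau=h+1$, this proves (14).

Otherwise apply Lemma 4 at $\tau$. For $\tau\le t\le\ell$ it gives $m_t+ct\le N_\tau+4e^2$. By (16),
$$N_{\ell+1}\le N_1+16e^2.$$
If no step after $\ell$ is bad, this proves (14).

Otherwise let $\tau_2$ be the first bad step after $\ell$, so that $N_{\tau_2}\le N_1+16e^2$. Since $\ell<h$, part 3 of Lemma 4 applies. It gives $s_{\tau_2}\le e$ and $x_{\tau_2}=D_{\tau_2}-e$. The step is bad, so $d_{\tau_2}>x_{\tau_2}$, and (15) gives $d_{\tau_2}\le e$. Hence $D_{\tau_2}\le2e$. By part 3, $D_t$ is nonincreasing from $\tau_2$ through $h+1$.

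Apply Lemma 4 a second time, at $\tau_2$. From now on, primes refer to the new auxiliary play, and $\ell_2$ denotes its index $\ell$. Put $\Psi_t=2eD_t+m'_t+ct$. By part 1 and $D_{\ell_2}\le2e$,
$$\Psi_{\ell_2}\le N_{\tau_2}+7e^2.$$

If $d'_{\ell_2}=0$, part 3 gives, for $\ell_2\le t\le h$,
$$\Psi_{t+1}-\Psi_t\le2e(s'_t-e)+1-(s'_t)^2+c=-(s'_t-e)^2-c<0.$$
If $d'_{\ell_2}>0$, then $\ell_2=h$. In that case $D_{h+1}\le D_h$ gives $\Psi_{h+1}\le\Psi_h+1+c\le\Psi_h+e^2$.

In both cases, part 2 yields
$$N_{h+1}\le\Psi_{h+1}\le N_{\tau_2}+8e^2\le N_1+24e^2.$$
This is (14), and the proof is complete. ∎
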